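# Optimizing macro-at-$k$ metrics without accurate label probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-label classification with $m$ labels and exactly $k$ predictions per instance. Existing algorithms for macro-at-$k$ metrics transform each label's score affinely and predict the top $k$. Their guarantees require scores close to the true label probabilities. We remove this requirement and ask for a classifier within $\varepsilon$ of the best mixture of such rules, for arbitrary scores. For concave metrics that are Lipschitz in the label-wise true positive and true negative rates, we give an algorithm running in time $(m/\varepsilon)^{O(1/\varepsilon)}$, with an exponent independent of $k$. This exponent is optimal for statistical query algorithms, already for macro-recall. We also construct a single recalibration of the scores that serves all budgets and all such metrics of the recalls. Macro-precision, macro-$F_\beta$ and macro-Jaccard behave differently: no statistical query algorithm of polynomial cost guarantees the value $0.01$, even when some reweighting of the scores achieves $0.99$.

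## 1 Introduction

A macro-at-$k$ metric averages a binary measure over labels that compete for $k$ slots on every instance. Schultheis et al. (2024) showed, under regularity conditions, that the optimal classifier has the form $\mathrm{top}_k(a\odot\eta(x)+b)$, where $\eta(x)$ is the vector of label marginals. They gave a Frank–Wolfe algorithm that mixes rules of this form, built on an estimate $\hat\eta$. Its regret bound for concave metrics contains the term $\mathbb E\|\eta-\hat\eta\|_1$.

For a fixed imperfect model this term does not shrink with more tuning data. Inaccurate estimates are also their explanation for why simple reweighting sometimes beats their algorithm on their largest benchmark. On the other hand, their VC bound shows that polynomially many examples suffice to evaluate *all* affine top-$k$ rules, whatever the quality of the scores. The remaining question is computational: can one efficiently do as well as the best of these rules?

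Without a budget, one tunes $m$ thresholds separately. With a budget, the parameters interact, and exhaustive search is exponential in $m$. We answer the question for each of the eight measures tabulated by Schultheis et al. The table shows the dependence on $m$ for fixed $\varepsilon$, in the worst case over $k$, with label priors between $1/\mathrm{poly}(m)$ and $1/2$. Lower bounds refer to statistical query algorithms.

| Macro-averaged measure | Cost of regret $\varepsilon$ |
|---|---|
| Recall | $m^{\Theta(1/\varepsilon)}$ |
| Accuracy, balanced accuracy, AUC | $m^{O(1/\varepsilon)}$ |
| G-mean | $m^{O(1/\varepsilon^2)}$ |
| Precision, $F_\beta$, Jaccard | superpolynomial for every $\varepsilon<1$ |

Our algorithm does not search for the best affine rule. It learns a new label model $q$ that passes a family of tests, each comparing one label with $O(1/\varepsilon)$ others. We show that every top-$k$ rule is bounded above by a combination of these tests. Under $q$, that combination is worth barely more than the top $k$ labels of $q$ itself. A model that passes the tests therefore competes with every rule.

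## 2 Related work

Plug-in algorithms for confusion-matrix metrics were developed by Narasimhan et al. (2015, 2022), and for budgeted prediction by Schultheis et al. (2024) and Kotłowski et al. (2024). They assume accurate probabilities or an oracle for linear metrics. We construct such an oracle relative to the affine rules. Kotłowski and Dembczyński (2017) and Mohri and Zhong (2026) treat macro-averages label by label, which a budget prevents. Goto (2026) studies how label-wise recalibration affects top-$k$ errors, and Bourke et al. (2008) prove that finding optimal class weights is NP-hard.

For $k=1$ and binary scores, reweighting amounts to ranking sleeping experts. Efficient no-regret learning in that model would learn DNF formulas (Kanade and Steinke, 2014). This remains true with one correct action per round, where Emamjomeh-Zadeh et al. (2021) obtain a logarithmic approximation of the loss. We know of no earlier algorithm with small additive regret against affine top-$k$ rules that is polynomial in $m$ for all $k$.

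Our update rule and its potential argument come from multicalibration (Hébert-Johnson et al., 2018). Comparing classifiers through a model that passes tests is the method of omniprediction (Gopalan et al., 2022, 2023). General multiclass omniprediction bounds are exponential in the number of classes (Hu et al., 2026). Closest in technique are Gopalan et al. (2024), who use polynomial approximation to achieve calibration against *Lipschitz* functions of projections in time $m^{O(1/\varepsilon)}$, and who show that sharp thresholds are hard. Our comparators are discontinuous and have unbounded parameters, so we use one-sided approximation, as in Kanade and Thaler (2014). The new ingredient is Theorem 4.2, whose degree depends on neither $m$ nor $k$.

## 3 Problem statement

Let $(x,y)\sim\mathbb P$, with $y\in\{0,1\}^m$, $m\ge2$, and priors $p_j=\mathbb P(y_j=1)$. A classifier with budget $k$ is a map $h$ from instances to $\{v\in[0,1]^m:\|v\|_1=k\}$, where $h_j(x)$ is the probability of predicting label $j$. Given the priors, its confusion tensor is equivalent to the vector $z(h)\in[0,1]^{2m}$ of rates

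$$\mathrm{tpr}_j(h)=\mathbb E[h_j(x)\mid y_j=1],\qquad \mathrm{tnr}_j(h)=\mathbb E[1-h_j(x)\mid y_j=0].$$

We write $\mathrm{top}_k(v)$ for the indicator of the $k$ largest entries of $v$, with ties broken by index, and $\sigma_k(v)$ for their sum.

**Definition 3.1 (Ranking rules).** A ranking rule $\pi$ assigns to each $x$ a strict total order $\succ_x$ on $[m]$. The classifier $h^\pi$ predicts its first $k$ labels. A family $\Pi$ is *pairwise simple* if, for all $i\ne j$, the comparisons $x\mapsto\mathbf 1[i\succ_x j]$ lie in a class $\mathcal G_{ij}$ such that:

- $\mathcal G_{ij}$ has VC dimension at most a constant $d$;
- efficiently evaluable representatives of all its patterns on $n$ given points can be listed in time $\mathrm{poly}(n)$.

The main example is the family $\Pi_s$ of rules that sort $a\odot s(x)+b$, where $a,b\in\mathbb R^m$ and $s$ is any fixed scorer. Its comparisons are halfplanes in $(s_i,s_j)$, so $d=3$.

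For a metric $\Psi(h)=\Psi(z(h))$, define the **$\Pi$-regret** of $h$ as

$$\sup\big\{\Psi(h'):h'\in\mathrm{conv}\{h^\pi:\pi\in\Pi\}\big\}-\Psi(h).$$

For $\Pi=\Pi_{\hat\eta}$, the benchmark includes every mixture of affine rules that the algorithm of Schultheis et al. could return.

**Assumption 3.2.** The function $\Psi$ is concave on $[0,1]^{2m}$, and at each point we can compute a supergradient in $[0,L/m]^{2m}$. The priors satisfy $p_j\ge p_0$ for a known $p_0>0$. If $\Psi$ depends on the true negative rates, then also $p_j\le1/2$.

Macro-recall and macro-balanced accuracy satisfy the condition on $\Psi$ with $L=1$. The AUC of a confusion matrix equals its balanced accuracy. Macro-accuracy is covered once its coefficients $p_j$ are estimated within $\varepsilon$. The G-mean is within $2\varepsilon$ of $\sqrt{(\mathrm{tpr}+\varepsilon^2)(\mathrm{tnr}+\varepsilon^2)}$, which is covered with $L=1/\varepsilon$. The metric need not decompose over labels.

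Running times count examples drawn, arithmetic operations, and evaluations of elementary functions, scores and supergradients. We make the usual measurability assumptions.

Call $s$ *calibrated* if $\mathbb E[y_j\mid s_j]=s_j$ for every $j$. This property does not rescue the plug-in method.

**Example 3.3.** Let $k=1$. Let $x=j\in[m]$ with probability $p_j\propto1/(2m-j)$, and let $x$ be the only positive label. For $j<m$ put $s_j(x)=\frac{p_j}{p_j+p_{j+1}}\mathbf 1[x\in\{j,j+1\}]$, and put $s_m(x)=\mathbf 1[x=m]$. These scores are calibrated. Both $p_j$ and $p_{j+1}/p_j$ increase with $j$, so for $1<x<m$ sorting by $s_j$ or by $s_j/p_j$ predicts $x-1$. Frank–Wolfe for macro-recall, with exact priors and top-$k$ initialization, mixes these two rules and obtains $2/m$. Weights that prefer the larger index among labels with nonzero score obtain $1$.

## 4 Bounding all ranking rules

Whether a label is among the first $k$ depends on $m-1$ comparisons. We bound this event from above by a polynomial of low degree in the comparisons.

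**Lemma 4.1.** For every integer $t\ge1$ and $\theta\in[0,1]$ there is an explicit polynomial $f_\theta$ of degree at most $t$ with

$$f_\theta\ge\mathbf 1_{[0,\theta]}\ \text{ on }[0,1],\qquad \int_0^1f_\theta\le\theta+\frac2t.$$

Its coefficients have total absolute value at most $4\cdot6^t$, and $|f_\theta'|\le6t^3$ on $[0,1]$.

This is Selberg's majorant after a change of variables (Appendix A).

Given a probability vector $\nu$ and an order $\succ$, put

$$u_j=\sum_{i\succ j}\nu_i,\qquad A_j(u)=\int_0^1f_\theta(u+\nu_jv)\,dv.$$

For every order, the intervals $[u_j,u_j+\nu_j]$ tile $[0,1]$. Hence

$$A_j(u_j)\ge\mathbf 1[u_j+\nu_j\le\theta],\qquad \sum_j\nu_jA_j(u_j)=\int_0^1f_\theta\le\theta+\frac2t. \tag{1}$$

We obtain $\nu$ by clipping the model at its $k$-th largest probability.

**Theorem 4.2.** Let $q$ be a positive probability vector and $\tau$ its $k$-th largest entry. Put $w_j=\min(q_j,\tau)$, $W=\sum_jw_j$, $\nu=w/W$ and $\theta=k\tau/W$. For any order, with $h$ the indicator of its first $k$ labels, the numbers

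$$\phi_j=1-\frac{w_j}{q_j}+\frac{w_j}{q_j}A_j(u_j)$$

satisfy $\phi_j\ge h_j$ for all $j$, and $q\cdot\phi\le\sigma_k(q)+2/t$.

*Proof.* We have $k\tau\le W\le1$, so $\theta\le1$. Any $k$ labels have $\nu$-mass at most $\theta$, and (1) gives $A_j(u_j)\ge h_j$. Since $\phi_j$ is a convex combination of $1$ and $A_j(u_j)$, also $\phi_j\ge h_j$. By (1) again,

$$q\cdot\phi=\sum_j(q_j-\tau)_++W\sum_j\nu_jA_j(u_j)\le\sum_j(q_j-\tau)_++k\tau+\frac2t=\sigma_k(q)+\frac2t.\qquad\square$$

The power $u_j^l$ is the probability that $l$ labels drawn independently from $\nu$ all outrank $j$. Thus $\phi_j$ is an average of quantities that compare $j$ with at most $t$ sampled competitors.

## 5 Agnostic algorithms

We first consider a distribution $\mathbb Q$ over pairs $(x,J)$ with $J\in[m]$, and the objective $\mathbb E\,h_J(x)$. In the *balanced* distribution, $J$ is uniform and $x\sim\mathbb P(\cdot\mid y_J=1)$. The objective is then macro-recall. We write $\hat{\mathbb E}$ for the average over a sample from $\mathbb Q$.

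A *template* of degree $t$ is an efficiently computable map from positive probability vectors $q$ to a probability vector $\nu$ and polynomials $F_j(u)=\sum_{l\le t}c_{jl}u^l$. We require $\sum_l|c_{jl}|\le B:=5\cdot12^t$, and that $F_j$ be $6t^3$-Lipschitz on $[0,1-\nu_j]$. A template, a model $x\mapsto q(x)$ and a ranking rule define the *test*

$$\phi_j(x)=F_j\Big(\sum_{i\succ_xj}\nu_i\Big),$$

where $\nu$ and $F_j$ are computed from $q(x)$. The coefficients of $A_j$ have total absolute value at most $4\cdot12^t$, so Theorem 4.2 describes a template.

A *basic test* is a vector function with a single nonzero coordinate, of the form

$$v_j(x)=\frac{c_{jl}}B\prod_{a=1}^l\nu_{i_a}\,g_a(x). \tag{2}$$

Here $0\le l\le t$, $i_1,\dots,i_l\ne j$, and $g_a$ belongs to a small net $\mathcal N_{i_aj}$ of comparisons, specified in Appendix B.

**Algorithm 1: Recalibration against ranking rules**

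*Input:* a sample, at most $2m$ templates of degree $t$, and $\varepsilon$. Put $\gamma=\varepsilon/(2Bm^{t+1})$.

1. Initialize $q(x)$ to the uniform vector.
2. Compute the nets for the current $q$.
3. Among the basic tests, the functions $\mathrm{top}_k(q)$ for $k\in[m]$, and their negatives, look for $v$ with $\hat{\mathbb E}[v_J-q\cdot v]>\gamma$.
4. If there is none, return $q$. Otherwise multiply each $q_j(x)$ by $e^{\gamma v_j(x)}$, normalize, and go to step 2.

The model is evaluated on a new instance by replaying the updates. As before, $\Pi_q$ denotes the affine rules on $q$.

**Lemma 5.1.** Let $\Pi$ be pairwise simple. With a suitable sample size, Algorithm 1 runs in time $(mt/\varepsilon)^{O(t)}\,\mathrm{polylog}(2/\delta)$, and its output has the following properties.

(a) For every input template and every $\pi\in\Pi\cup\Pi_q$, the test satisfies $\sum_j\big|\hat{\mathbb E}[(\mathbf 1[J=j]-q_j)\phi_j]\big|\le\varepsilon$.

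(b) For every $k$, $\hat{\mathbb E}\,\mathrm{top}_k(q)_J\ge\hat{\mathbb E}\,\sigma_k(q)-\varepsilon$.

(c) With probability at least $1-\delta$, the bound $|\mathbb E\,\alpha_Jh_J-\hat{\mathbb E}\,\alpha_Jh_J|\le\varepsilon$ holds for all $\alpha\in[0,1]^m$, all $k\le K\le m$ and all $\pi\in\Pi\cup\Pi_q$. Here $h$ predicts the first $k$ labels under $\pi$ among the $K$ largest entries of $q$.

The proof is in Appendix B.

**Theorem 5.2 (Linear step).** For every $\mathbb Q$, every $k$ and every pairwise simple $\Pi$, one can find in time $(m/\varepsilon)^{O(1/\varepsilon)}\,\mathrm{polylog}(2/\delta)$ a classifier $h$ with budget $k$ such that, with probability at least $1-\delta$,

$$\mathbb E\,h_J\ge\sup_{\pi\in\Pi}\mathbb E\,h^\pi_J-\varepsilon.$$

*Proof.* Run Algorithm 1 with the template of Theorem 4.2 and $t=\lceil1/\varepsilon\rceil$. Let $h=\mathrm{top}_k(q)$. For every $\pi\in\Pi$,

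$$\hat{\mathbb E}\,h_J^\pi\le\hat{\mathbb E}\,\phi_J\le\hat{\mathbb E}\,q\cdot\phi+\varepsilon\le\hat{\mathbb E}\,\sigma_k(q)+3\varepsilon\le\hat{\mathbb E}\,h_J+4\varepsilon.$$

Apply (c) to both ends and replace $\varepsilon$ by $\varepsilon/6$. $\square$

The output must be allowed to leave the affine family. Let $x$ be a random arc $(i,j)$ of a digraph, let $J=i$, and let $s(x)$ be the indicator of $\{i,j\}$. For $k=1$, optimizing over $\Pi_s$ is then the maximum acyclic subgraph problem, which is APX-hard (Papadimitriou and Yannakakis, 1991).

Our main result extends the guarantee to nonlinear metrics.

**Theorem 5.3 (Agnostic macro-at-$k$ learning).** Let Assumption 3.2 hold, let $\Pi$ be pairwise simple, and let $0<\varepsilon\le L$. For every $k$, one can find with probability at least $1-\delta$ a classifier with budget $k$ and $\Pi$-regret at most $\varepsilon$, in time

$$(mL/\varepsilon)^{O(L/\varepsilon)}\,\mathrm{poly}\big(1/p_0,\log(2/\delta)\big).$$

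*Proof (sketch, full proof in Appendix C).* A primal–dual method reduces the problem to linear metrics. Since exactly $k$ labels are predicted, adding a constant to the gain of every prediction does not affect regret. A suitable constant makes all gains nonnegative, with total mass at most $3L$. Normalizing them gives a distribution $\mathbb Q$ for Theorem 5.2. $\square$

At the price of a larger exponent, the expensive computation can be done once, before the metric and the budget are chosen. For $\alpha\in[0,1]^m$, let $h^{k,\alpha}$ keep the $K$ largest entries of $q(x)$ and predict the $k$ of them with the largest $\alpha_jq_j(x)$.

**Theorem 5.4 (One model for all budgets and recall metrics).** Let $\Pi$ be pairwise simple and let all $p_j\ge p_0$. In time $(m/\varepsilon)^{O(1/\varepsilon^3)}\,\mathrm{poly}(1/p_0,\log(2/\delta))$ one can find a model $q$ with the following property, with probability at least $1-\delta$. For all $k$ and all $\alpha\in[0,1]^m$, with a shortlist of size $K=O(k/\varepsilon)$,

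$$\frac1m\sum_j\alpha_j\,\mathrm{tpr}_j(h^{k,\alpha})\ge\sup_{\pi\in\Pi}\frac1m\sum_j\alpha_j\,\mathrm{tpr}_j(h^\pi)-\varepsilon.$$

Given such a $q$, let $\Psi$ be any function of the recalls satisfying Assumption 3.2. For any $k$, a mixture of rules $h^{k,\alpha}$ with $\Pi$-regret $O(L\varepsilon)$ can be found with probability at least $1-\delta$ in time $\mathrm{poly}(m,1/\varepsilon,1/p_0,\log(2/\delta))$.

*Proof (sketch, full proof in Appendix D).* We use two templates per budget, neither depending on $\alpha$. One bounds the comparator from above. The other bounds $h^{k,\alpha}$ from below. $\square$

Schultheis et al. truncate the marginals and reweight the remaining labels to save time and memory. Theorem 5.4 gives this style of inference a guarantee that needs no accuracy of the original scores.

## 6 Lower bounds

A statistical query (SQ) algorithm (Kearns, 1998) asks for expectations of functions of $(x,y)$ with values in $[-1,1]$. Answers may be perturbed adversarially by a tolerance $\kappa$. Its *cost* is the number of queries divided by $\kappa^2$. We let it know the scorer, the priors and the distribution of $x$, and output any classifier with budget $k$.

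**Theorem 6.1 (The exponent is optimal).** Let $0<\varepsilon\le1/20$ and $k\ge1/\varepsilon$. For infinitely many $m$, an SQ algorithm that guarantees expected $\Pi_s$-regret below $\varepsilon$ for macro-recall has cost at least

$$\varepsilon\,(m/4k)^{\lfloor1/(20\varepsilon)\rfloor}.$$

For every fixed $k\ge1$, the cost is $m^{\Omega(\log(1/\varepsilon))}$. Both bounds hold for calibrated, two-valued scores and priors in $[1/m,1/2]$.

On such instances, the algorithm of Theorem 5.2 can be run with statistical queries at cost $(m/\varepsilon)^{O(1/\varepsilon)}$. It needs property (a) only for $\Pi_s$. Each pair of labels has at most 16 comparisons, so these can replace the nets. Expectations under the balanced distribution are expectations under $\mathbb P$ with weights $y_j/(mp_j)$. An error of $\gamma/4$ in step 3 changes only constants. The two exponents therefore match within the same model.

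**Theorem 6.2 (Precision, $F_\beta$ and Jaccard).** Let $\psi$ be one of these measures, with $0/0=0$. For all $\delta\in(0,1)$ and $C\ge1$ there is a budget $k$ such that the following holds for infinitely many $m$. For every SQ algorithm of cost at most $m^C$, there is a distribution with calibrated scores and priors between $\Omega(1/m)$ and $1/2$ on which:

- some rule $\mathrm{top}_k(a\odot s)$ has macro-$\psi$ at least $1-\delta$;
- the algorithm's output has expected macro-$\psi$ at most $\delta$.

*Proofs (sketch, full proofs in Appendix E).* The weights hide a set of high-priority labels. The number of these present on an instance determines how many slots remain for the others. In Theorem 6.1 this number encodes a parity of $\Theta(1/\varepsilon)$ hidden bits. In Theorem 6.2 it encodes a polynomial of degree $O(\sqrt\ell)$ that almost always decides a modular sum of $\ell$ hidden values, an idea due to Daniely (2016). $\square$

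## 7 Conclusions

For concave Lipschitz metrics of the rates, one can approach the best affine top-$k$ post-processing of any scorer in time polynomial in the number of labels, whatever the budget. Statistical query algorithms cannot improve the order of the exponent, and cannot extend the result to precision, $F_\beta$ or Jaccard.

The results are theoretical, and exhaustive search over tests is too expensive for current extreme classification benchmarks. The lower bounds do not cover algorithms outside the SQ model. For a fixed small budget such as $k=1$, the exponent for macro-recall lies between $\log(1/\varepsilon)$ and $1/\varepsilon$, and we do not settle the case of macro-$F_\beta$.

## A The polynomial majorant

*Proof of Lemma 4.1.* For $\theta=1$ take $f_\theta=1$. Otherwise we use Selberg's theorem (Montgomery, 1994, Chapter 1). For every closed arc $I\subset\mathbb R/\mathbb Z$, there is an explicit real trigonometric polynomial $S\ge\mathbf 1_I$ of degree at most $t$ with $\int S=|I|+1/(t+1)$.

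Take $I=\{v:\sin^2\pi v\le\theta\}$. This arc is symmetric, so we may replace $S$ by its even part $\sum_{l=0}^tc_l\cos2\pi lv$. Since $S\ge0$, we have $|c_l|\le2\int S\le3$.

Put $f_\theta(u)=\sum_lc_l\mathsf T_l(1-2u)$, where $\mathsf T_l$ is the Chebyshev polynomial. Then $f_\theta(\sin^2\pi v)=S(v)$, so $f_\theta\ge\mathbf 1_{[0,\theta]}$ on $[0,1]$, and

$$\int_0^1(f_\theta-\mathbf 1_{[0,\theta]})=\int_0^{1/2}(S-\mathbf 1_I)(v)\,\pi\sin(2\pi v)\,dv\le\frac{\pi}{2(t+1)}\le\frac2t.$$

All roots of $\mathsf T_l(1-2u)$ are positive, so its coefficients alternate in sign. Their total absolute value is $\mathsf T_l(3)\le6^l$. Summing over $l$ gives the coefficient bound. The derivative bound follows from $|\mathsf T_l'|\le l^2$ on $[-1,1]$. $\square$

## B Analysis of Algorithm 1

We prove Lemma 5.1. Let $n$ be the sample size.

**The nets.** Let $\mathcal G_{ij}(q)$ be the union of $\mathcal G_{ij}$ with the open and closed halfplanes in $(q_i(x),q_j(x))$, including the constant functions. Its VC dimension is at most $d'=d+4$, and its patterns on the sample can be listed in polynomial time.

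For each template, define a measure on the sample by

$$\mu_{ij}(E)=\hat{\mathbb E}\big[(\mathbf 1[J=j]+q_j)\,\nu_i\,\mathbf 1_E\big].$$

The total masses satisfy $\sum_{i\ne j}\|\mu_{ij}\|\le2$. Put $\rho=\varepsilon/(24t^3)$. Greedily choose a maximal set $\mathcal N_{ij}\subset\mathcal G_{ij}(q)$ whose members pairwise disagree on measure greater than $\rho\|\mu_{ij}\|$. Every comparison is then within $\rho\|\mu_{ij}\|$ of a member of the net.

Haussler (1995) proved that a $\rho$-separated subset of a class of VC dimension $d'$, under any probability measure, has size at most $e(d'+1)(2e/\rho)^{d'}$. Thus $|\mathcal N_{ij}|=(t/\varepsilon)^{O(1)}$.

**Termination.** All functions searched in step 3 take values in $[-1,1]^m$. By Hoeffding's lemma, $\log\sum_jq_je^{\gamma v_j}\le\gamma\,q\cdot v+\gamma^2/2$. Each update therefore lowers $\hat{\mathbb E}[-\log q_J]$ by at least $\gamma^2/2$. This quantity starts at $\log m$ and is nonnegative, so there are at most $R=\lceil2\gamma^{-2}\log m\rceil$ updates. The model remains positive throughout.

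**Properties (a) and (b).** Property (b) follows from the stopping condition for $v=-\mathrm{top}_k(q)$.

For (a), replace each comparison $g_{ij}$ of $\pi$ by a nearest net element $\tilde g_{ij}$, and put $\tilde\phi_j=F_j(\sum_{i\ne j}\nu_i\tilde g_{ij})$. Both the old and the new argument of $F_j$ lie in $[0,1-\nu_j]$. Hence

$$\sum_j\hat{\mathbb E}\big[(\mathbf 1[J=j]+q_j)\,|\phi_j-\tilde\phi_j|\big]\le6t^3\sum_{i\ne j}\mu_{ij}(g_{ij}\ne\tilde g_{ij})\le\frac\varepsilon2.$$

Expanding the powers writes $\tilde\phi$ as $B$ times a sum of at most $m\sum_{l\le t}(m-1)^l\le m^{t+1}$ basic tests. Each has one nonzero coordinate and satisfies $|\hat{\mathbb E}[v_J-q\cdot v]|\le\gamma$. The sum in (a), taken for $\tilde\phi$, is thus at most $Bm^{t+1}\gamma=\varepsilon/2$. Together these bounds prove (a).

**Property (c).** Consider all models obtainable by at most $R$ updates, allowing arbitrary comparisons from $\mathcal G_{ij}(q)$ in (2). This class does not depend on the sample.

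Fix $2n$ points. Given the values of the current model on them, Sauer's lemma bounds the number of possible values after one more step by

$$N_1=O(m^{t+2})\,(2n+1)^{d't}.$$

The class therefore has at most $N_1^R$ restrictions to these points. Now consider the events $\{J\in A,\ h_J(x)=1\}$, with $A\subseteq[m]$ and $h$ as in (c). They have at most

$$\Gamma=N_1^R\,2^m\,m^2\,(2n+1)^{d'm^2}$$

patterns. By the Vapnik–Chervonenkis inequality, their empirical probabilities are all accurate within $\varepsilon$, except with probability at most $4\Gamma e^{-n\varepsilon^2/8}$. This is at most $\delta$ for some $n=(mt/\varepsilon)^{O(t)}\log(2/\delta)$. Writing $\alpha_J=\int_0^1\mathbf 1[\alpha_J>u]\,du$ proves (c).

**Running time.** Each round builds the nets in time $\mathrm{poly}(n,m,t)$ and evaluates $(mt/\varepsilon)^{O(t)}$ tests on $n$ points. Since $R=(m/\varepsilon)^{O(t)}$, the stated bound follows. $\square$

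## C Concave metrics

*Proof of Theorem 5.3.* Put $\varepsilon_0=\varepsilon/(15L)$. We sample from $\mathbb P(\cdot\mid y_j=u)$ by waiting for a suitable example. This costs a factor $O(1/p_0)$ and a logarithmic factor for high probability. The failure probability is divided among all steps.

**Linear metrics.** Let $G=(\alpha,\beta)\in[0,L/m]^{2m}$. Obtain estimates $\hat p_j\in[0,1/2]$ with $|\hat p_j-p_j|\le\varepsilon_0$. With $c=2L/m$, define

$$\lambda_{j1}=\alpha_j+c\hat p_j,\qquad \lambda_{j0}=c(1-\hat p_j)-\beta_j.$$

These numbers are nonnegative, and their sum $Z$ lies in $[L,3L]$. Define $\mathbb Q$ by drawing $(J,u)$ with probability $\lambda_{Ju}/Z$ and then $x\sim\mathbb P(\cdot\mid y_J=u)$.

Write $\mathrm{fpr}_j=1-\mathrm{tnr}_j$. The budget gives $\sum_j(p_j\mathrm{tpr}_j+(1-p_j)\mathrm{fpr}_j)=k$, so

$$Z\,\mathbb E_{\mathbb Q}h_J=G\cdot z(h)-\sum_j\beta_j+ck+c\sum_j(\hat p_j-p_j)(\mathrm{tpr}_j-\mathrm{fpr}_j).$$

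The last term has absolute value at most $2L\varepsilon_0$. Theorem 5.2 with accuracy $\varepsilon_0$ therefore returns $h$ with

$$G\cdot z(h)\ge G\cdot z^*-7L\varepsilon_0 \tag{3}$$

for the rate vector $z^*$ of every mixture of comparators. If $\Psi$ depends only on the recalls, we omit the other coordinates and take $c=0$. No upper bound on the priors is then needed, and for $G=0$ any classifier will do.

**The outer loop.** We use gradient descent–ascent with a slack vector, as in Narasimhan et al. (2022). Maintain $\zeta_i\in[0,1]^{2m}$ and $G_i\in[0,L/m]^{2m}$ for $T=\lceil\varepsilon_0^{-2}\rceil$ rounds. In round $i$:

1. Find $h^i$ satisfying (3) for $G_i$.
2. Estimate $z(h^i)$ on fresh data by $\hat z_i\in[0,1]^{2m}$, within $\varepsilon_0$ in each coordinate.
3. Take a projected ascent step in $\zeta$ for $\Psi(\zeta)-G_i\cdot\zeta$, and a projected descent step in $G$ for $G\cdot(\hat z_i-\zeta_i)$.

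Return $\bar h=T^{-1}\sum_ih^i$.

With a tuned constant step, online gradient descent has average regret at most the diameter times the gradient bound divided by $\sqrt T$ (Zinkevich, 2003). For both players this is at most $\sqrt{2m}\cdot L\sqrt{2/m}/\sqrt T\le2L\varepsilon_0$. Also $G_i\cdot\hat z_i\ge G_i\cdot z^*-9L\varepsilon_0$.

Let $\bar\zeta$ and $\bar z$ be the averages of the $\zeta_i$ and the $\hat z_i$. The regret bound for $\zeta$, followed by concavity and the regret bound for $G$, gives

$$\Psi(z^*)-11L\varepsilon_0\le\frac1T\sum_i\big[\Psi(\zeta_i)+G_i\cdot(\hat z_i-\zeta_i)\big]\le\Psi(\bar\zeta)-\frac Lm\|(\bar\zeta-\bar z)_+\|_1+2L\varepsilon_0.$$

By the supergradient bounds, the right side is at most $\Psi(\bar z)+2L\varepsilon_0\le\Psi(\bar h)+4L\varepsilon_0$. The regret is at most $15L\varepsilon_0=\varepsilon$. $\square$

## D One model for all budgets

*Proof of Theorem 5.4.* Assume $1/\varepsilon$ is an integer. Put $t=\varepsilon^{-3}$ and $K=\min(m,k/\varepsilon)$. Run Algorithm 1 on the balanced distribution, using the two templates below for each $k$.

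Fix $x$, $k$ and $\alpha$. Write $h=h^{k,\alpha}(x)$, let $S$ be the shortlist, and put $V=\sum_j\alpha_jq_jh_j\le1$. Call $j$ *heavy* if $q_j>1/(\varepsilon k)$, and *light* otherwise. There are fewer than $\varepsilon k$ heavy labels. Every label with $q_j>\varepsilon/k$ lies in $S$.

**Upper template.** Put $\tau=\varepsilon/k$, $w_j=\min(q_j,\tau)$, $W=\sum_jw_j$, $\nu=w/W$ and $\theta=\min(1,\varepsilon/W)$. Using the order of a comparator $\pi$, set $\phi_j^+=1$ for heavy $j$ and $\phi_j^+=A_j(u_j)$ for light $j$. Any $k$ labels have $\nu$-mass at most $\theta$, so $\phi^+\ge h^\pi$.

Let $e_j$ be the fraction of $[u_j,u_j+\nu_j]$ that lies in $[0,\theta]$. Then

$$A_j(u_j)\ge e_j,\qquad \sum_jw_je_j=W\theta\le\varepsilon,\qquad \sum_jw_j(A_j(u_j)-e_j)\le\frac2t.$$

We bound $\sum_j\alpha_jq_j\phi_j^+$ in three steps.

- Light labels satisfy $q_j\le w_j/\varepsilon^2$. Replacing their $A_j(u_j)$ by $e_j$ lowers the sum by at most $2\varepsilon$.
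- Labels with $q_j\le\tau$ then contribute at most $\varepsilon$.
- The remaining labels lie in $S$. Their coefficients, $1$ or $e_j$, lie in $[0,1]$ and sum to at most $\varepsilon k+\varepsilon/\tau=(1+\varepsilon)k$. They contribute at most $(1+\varepsilon)V$.

Therefore

$$\sum_j\alpha_jq_j\phi_j^+\le V+4\varepsilon. \tag{4}$$

**Lower template.** Let $\nu$ be uniform on $S$ and $\theta=1-k/K$. Use the order of $\alpha\odot q$, which belongs to $\Pi_q$. The $\nu$-mass ranked below $j$ is $u_j'=1-\nu_j-u_j$. Set $\phi_j^-=1$ for heavy $j$, $\phi_j^-=1-A_j(u_j')$ for light $j\in S$, and $\phi_j^-=0$ outside $S$.

This is a test for the reversed order. Its comparisons are halfplanes in $(q_i,q_j)$, so the proof of Lemma 5.1(a) applies to it unchanged.

The $K-k$ rejected members of $S$ precede the selected ones in the reversed order. By (1),

$$A_j(u_j')\ge1-h_j\ \ (j\in S),\qquad \sum_{j\in S}\big(A_j(u_j')-1+h_j\big)\le\frac{2K}t.$$

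Thus $\phi_j^-\le h_j$ for light $j$, and

$$\sum_j\alpha_jq_j\phi_j^-\ge V-\frac1{\varepsilon k}\cdot\frac{2K}t\ge V-2\varepsilon. \tag{5}$$

A heavy label with $\alpha_j\ge\varepsilon$ has $\alpha_jq_j>1/k$, so $h$ selects it. It follows that $\alpha_j\phi_j^-\le\alpha_jh_j+\varepsilon$ for every $j$.

**Conclusion.** Lemma 5.1(a) bounds the sum of the absolute label-wise errors, so it remains valid after weighting by $\alpha$. With (4) and (5), it yields

$$\hat{\mathbb E}\,\alpha_Jh_J^\pi\le\hat{\mathbb E}V+5\varepsilon,\qquad \hat{\mathbb E}\,\alpha_Jh^{k,\alpha}_J\ge\hat{\mathbb E}V-4\varepsilon.$$

By (c), the population gap is at most $11\varepsilon$, simultaneously for all $k$, $\alpha$ and $\pi$. Under the balanced distribution, $\mathbb E\,\alpha_Jh_J=m^{-1}\sum_j\alpha_j\mathrm{tpr}_j(h)$. Rescaling $\varepsilon$ proves the first claim.

For the second claim, run the outer loop of Appendix C with $\varepsilon_0=\varepsilon$, answering $G$ by $h^{k,mG/L}$. The first claim supplies (3). $\square$

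## E Statistical query lower bounds

### E.1 Hiding a modular sum

Let $r$ be prime and $N=r^n$. An instance is $x=(x_0,x_1,\dots,x_\ell)$, with independent coordinates and $x_1,\dots,x_\ell$ uniform in $\mathbb F_r^n$.

The hidden parameter $\xi$ consists of $\ell$ independent, uniformly random, nonconstant affine maps $\xi_g:\mathbb F_r^n\to\mathbb F_r$. Read their values as integers in $\{0,\dots,r-1\}$, and put

$$S=\sum_{g=1}^\ell\xi_g(x_g),\qquad b_\xi(x)=\mathbf 1[r\text{ divides }S].$$

For fixed $\xi$, the summands are independent and uniform. For fixed $x$, $\mathbb E_\xi b_\xi(x)=1/r$.

Let $\mathbb P_\xi$ draw $y$ from a fixed conditional law given $(x,b_\xi(x))$. Let $\mathbb P_0$ use an independent bit of mean $1/r$ in place of $b_\xi(x)$. The next lemma is the Fourier argument of Blum et al. (1994).

**Lemma E.1.** For every SQ algorithm of cost $M$ there is a valid oracle for $\mathbb P_\xi$ under which its output equals a random classifier independent of $\xi$, except with probability at most $M/(N-1)^\ell$.

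*Proof.* For a fixed query, the difference between its expectations under $\mathbb P_\xi$ and $\mathbb P_0$ is $\mathbb E_x[(b_\xi-1/r)\Delta]$, for a function $\Delta(x_1,\dots,x_\ell)$ with $|\Delta|\le2$.

Modulo $r$, write $S=\lambda\cdot(x_1,\dots,x_\ell)+\lambda_0$. Here $\lambda$ is uniform on a set of $(N-1)^\ell$ vectors, and $\lambda_0$ is uniform and independent of $\lambda$. With $\omega=e^{2\pi i/r}$, we have $b_\xi-1/r=r^{-1}\sum_{c=1}^{r-1}\omega^{cS}$.

Averaging over $\lambda_0$ removes the cross terms in the squared difference. Parseval's identity then bounds its mean by

$$\frac{4(r-1)}{r^2(N-1)^\ell}\le\frac1{(N-1)^\ell}.$$

Let the oracle answer with the expectation under $\mathbb P_0$ whenever that answer is valid. Fix the algorithm's random bits and consider the run in which it receives only such answers. This run is independent of $\xi$. By Markov's inequality and a union bound, one of its answers is invalid with probability at most $M/(N-1)^\ell$. $\square$

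### E.2 Proof of Theorem 6.1

**Construction.** Take $r=2$ and $x_0$ uniform in $\mathbb F_2^n$. Put

$$k_0=\min(k,\ell+1),\qquad c=\lfloor k/k_0\rfloor,\qquad A=\ell c+k.$$

There are $A$ positions: $\ell$ groups of $c$ *gates*, and $k$ *targets* numbered $v=0,\dots,k-1$. A label is a position together with a value in $\mathbb F_2^n$, so $m=AN$. A gate label in group $g$ is *active* when its value is $x_g$. A target label is active when its value is $x_0$.

Inactive labels are negative and have score $0$. Active labels have score $1/2$ and are drawn independently given $x$. An active gate is positive with probability $1/2$. The active target at position $v$ is positive with probability $(1+(-1)^S\chi_v)/2$, where

$$\chi_v=(-1)^{\lfloor v/c\rfloor}\,\mathbf 1[v<ck_0].$$

The parity of $S$ is uniform and independent of $x_0$. The scores are therefore calibrated, and all priors equal $1/(2N)\in[1/m,1/2]$.

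Macro-recall equals $(2/A)\,\mathbb E\sum_jh_jy_j$. For a classifier independent of $\xi$, its average over $\xi$ is at most $k/A$.

**The comparator.** Choose positive weights that order the labels as follows: gates whose value is mapped to $1$ by their $\xi_g$, then targets by decreasing $v$, then the other gates. Inactive labels come last because their score is zero.

Exactly $cS$ active gates precede the targets. The rule thus predicts $k$ active labels, and the targets among them are those with $v\ge cS$. Now

$$\sum_{v\ge cS}(-1)^S\chi_v=c\cdot\mathbf 1[k_0-S\text{ is positive and odd}].$$

Its macro-recall is therefore $k/A+\Delta$, where

$$\Delta=\frac cA\,\Pr[k_0-S\text{ is positive and odd}],\qquad \frac Ac\le\ell+2k_0\le3\ell+2.$$

By Lemma E.1, an algorithm of cost $M$ has expected regret at least $\Delta-M/(N-1)^\ell$ for some $\xi$. If $\Delta\ge2\varepsilon$, regret below $\varepsilon$ requires $M\ge\varepsilon(N-1)^\ell$.

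**Parameters.** For $k\ge1/\varepsilon$, take $\ell=\lfloor1/(20\varepsilon)\rfloor$. Then $k_0=\ell+1$, the probability above is $1/2$, and $\Delta\ge1/(6\ell+4)\ge2\varepsilon$. Moreover $A\le2k$, so $N-1\ge m/(4k)$. This proves the first bound.

For arbitrary $k$, the event $S=k_0-1$ has probability at least $2^{-\ell}$. Take the largest $\ell$ with $2^{-\ell}/(3\ell+2)\ge2\varepsilon$. It is $\Theta(\log(1/\varepsilon))$, and letting $N$ grow proves the second bound. $\square$

### E.3 Proof of Theorem 6.2

Choose a prime $r\ge(2+\beta^2)/\delta$, taking $\beta=0$ for precision and Jaccard.

**A polynomial for divisibility.** The mean of $S$ does not depend on $\xi$, and its variance is at most $\ell r^2$. By Chebyshev's inequality, $S$ lies within $r^2\sqrt\ell$ of its mean with probability at least $1-r^{-2}$. Define

$$P(S)=\prod_u(S-u)^2,$$

where $u$ ranges over the multiples of $r$ in this window. Then $P(S)$ is a nonnegative integer. It vanishes only if $b_\xi=1$, and

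$$\Pr[P(S)=0\mid b_\xi=1]\ge1-1/r.$$

The degree is $D\le4r\sqrt\ell+2$. Fix $\ell$ so large that $\ell>CD$.

Expand $P$ into monomials in the values $\xi_g(x_g)$. Assign each monomial to a set $U\subseteq[\ell]$ of size $D$ that contains its variables. This gives

$$P(S)=\sum_{|U|=D}P_U(x_U),$$

where each $P_U$ is integer-valued and $|P_U|\le B_0$, for an integer $B_0\ge1$ depending only on $r$ and $\ell$. Put $H=\binom\ell D$ and $k=B_0H+1$.

**Construction.** A *gate* label is a triple consisting of a set $U$, a value $u\in(\mathbb F_r^n)^U$, and an index $i\in[2B_0]$. It is active when $x_U=u$. There are $m_0=2B_0HN^D$ gates.

Add $(r-1)m_0$ *target* labels, so that $m=rm_0$. The coordinate $x_0$ selects one active target uniformly. This target is positive exactly when $b_\xi(x)=1$. Active gates are positive independently with probability $1/r$, and inactive labels are negative.

Scores are $1/r$ on active labels and $0$ elsewhere. They are calibrated, and all priors lie in $[1/(rm),1/2]$.

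**The comparator.** Give weight $3$ to gates with $i\le B_0+P_U(u)$, weight $2$ to targets, and weight $1$ to the other gates. There are $2B_0H+1\ge k$ active labels, so no inactive label is predicted.

Exactly $k-1+P(S)$ labels outrank the active target. It is therefore predicted exactly when $P(S)=0$. Every target has precision $1$ and recall at least $1-1/r$, so its $\psi$ is at least $1-1/r$. The macro-average is at least $(1-1/r)^2\ge1-\delta$.

**The learner.** Let $h$ be independent of $\xi$. The precision of label $j$ is $\mathbb E[h_jy_j]/\mathbb E[h_j]$, whose denominator does not depend on $\xi$. For every $x$, the average of $\mathbb P_\xi(y_j=1\mid x)$ over $\xi$ is at most $1/r$. The expected precision of every label is thus at most $1/r$.

All three measures are at most $1+\beta^2$ times the precision. By Lemma E.1, the expected macro-$\psi$ of an algorithm of cost at most $m^C$, averaged over $\xi$, is at most

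$$\frac{1+\beta^2}r+\frac{m^C}{(N-1)^\ell}.$$

Since $m=O(N^D)$ and $\ell>CD$, the second term is at most $1/r$ for large $N$. For some $\xi$, the expected value is therefore at most $\delta$. $\square$
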